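# Resonance surfaces and the dimension of Galerkin dual spaces in randomized error estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The randomized error estimator of Smetana, Zahm and Patera avoids stability constants by solving dual problems in a reduced space. We determine how large this space must be for symmetric, undamped Helmholtz-type equations with $P$ affine parameters and Galerkin reduced models. The parameter set is a neighborhood of the first resonance surface, which is assumed simple and excited by the source. Let $\tau_n$ be the mean square error of the best $n$-dimensional approximation of the resonance modes. For all reduced spaces of total dimension $n$ and all sample vectors, the effectivity leaves any prescribed interval $[w^{-1},w]$ on a set of measure at least $cw^{-2}n^{-3}\tau_n$. For a fixed primal space that contains no resonance mode, a dual space of dimension $n+O(1)$ achieves measure $O(\tau_n)$.

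For the anisotropic Helmholtz operator with Dirichlet conditions on a planar Lipschitz domain, uniform effectivity bounds are attainable if and only if the domain is an axis-parallel rectangle. On every other polygon, the optimal dual dimension for $M$ random queries and failure probability $\delta$ is of order $\log(M/\delta)$. For a graded medium it is asymptotic to an explicit multiple of $\log^{P-1}(M/\delta)$, which is the worst possible order. A modified estimator that is told the location of the resonance needs only a fixed dimension.

## 1. Introduction

A reduced basis approximation is usually certified by dividing the dual norm of its residual by a lower bound for the inf-sup constant. For wave problems this bound is expensive to obtain, because the constant vanishes at the resonances. Smetana, Zahm and Patera [15] proposed an estimator that does without it. They test the residual against the solutions of $K$ dual problems with Gaussian right-hand sides. With exact dual solutions, $K=O(\log(M/\delta))$ samples control the effectivity at $M$ parameter values with probability $1-\delta$.

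In practice the dual problems are solved by Galerkin projection onto a reduced space, whose dimension governs the online cost. The analysis in [15] accounts for this step by a factor $\alpha$, the largest ratio between the estimators with exact and with reduced dual solutions. It gives no bound on the dimension. For a two-parameter Helmholtz problem on the unit square, small dual spaces were found to be enough. The authors also observed that the extreme effectivities behave much worse than their quantiles, and they attributed this to the resonance surfaces.

In this paper we ask what the best dual space can achieve near such a surface. We consider symmetric, undamped equations and a first resonance that is simple and excited by the source. We show that the fraction of parameters at which the estimator fails is governed by the Proper Orthogonal Decomposition (POD) error of the resonance modes. The lower bound holds for every choice of spaces and sample vectors. For a fixed primal space that contains no resonance mode, it is attained up to a polynomial factor and a shift of the dimension.

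We then apply this result to the operator $-\partial_{x_1x_1}-\mu_1\partial_{x_2x_2}-\mu_2$ of [15], taken with Dirichlet conditions. The square turns out to be exceptional. Axis-parallel rectangles are the only Lipschitz domains on which finite-dimensional spaces can give uniform effectivity bounds across the first resonance. Table 1 lists the dimensions needed for random queries. On triangles and strictly convex domains, uniform bounds fail near every excited resonance, including the higher ones.

| Problem | Optimal dual dimension |
|---|---|
| Axis-parallel rectangle, $P=2$ | bounded |
| Any other Lipschitz domain, $P=2$ | unbounded, and $O(\log(M/\delta))$ |
| Any other polygon, $P=2$ | of order $\log(M/\delta)$ |
| Graded medium, any $P\ge2$ | $\sim c\log^{P-1}(M/\delta)$, with explicit $c$ |

*Table 1. Dual dimension for $M$ uniformly distributed queries around the first resonance, under assumptions (A1)–(A3) below.*

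The mechanism is elementary: the error has a pole at the true resonance, while the poles of the estimator lie at Ritz values. Two things remain to be shown. First, no choice of sample vectors can hide the displaced pole, which we deduce from the Remez inequality. Secondly, the modes of a concrete equation cannot be compressed too well. For general domains we prove this by letting the anisotropy degenerate. For polygons we use the dependence of the corner singularities on the parameter.

Several related estimators also replace the stability constant by an auxiliary reduced problem. Examples are the hierarchical estimator [10], the estimators in [5, 8], and the extension of [15] to the Proper Generalized Decomposition [14]. Preconditioned residuals are analyzed in [3]. The guarantees in these works are conditional on the accuracy of the auxiliary approximation. Lower bounds for the cost of error bounds for a single linear system are given in [7]. We know of no earlier lower bound for the dual dimension near a resonance surface.

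Treating resonant modes separately is an established idea; see the deflation in [13] and the use of in-band eigenmodes for frequency sweeps in [6]. Our upper bounds build on this idea and on classical Rayleigh–Ritz estimates [2]. Following analytic eigenvalue branches into a degenerate limit is a technique from spectral geometry; see for instance [11].

Section 2 fixes the setting. Section 3 contains the general bounds, and Section 4 evaluates them for Helmholtz equations. We conclude in Section 5. All proofs are collected in Appendix A.

## 2. Error estimation near a resonance surface

### 2.1. Parameter-dependent equations and resonance modes

Let $X$ be a real Hilbert space with norm $\|\cdot\|$, embedded densely and compactly in a Hilbert space $H$ with inner product $(\cdot,\cdot)$. The space $X$ may be a finite element space. We write $\mu=(t,s)$, where $s$ is the squared wavenumber and $t$ ranges over a compact box $T\subset\mathbb R^d$ with $d=P-1\ge1$. Let
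$$a_t=a_0+\sum_{p=1}^d t_pa_p$$
with bounded symmetric forms $a_p$ on $X$, and let $a_t$ be coercive for $t\in T$. Given $f\in X'$, we seek $u(\mu)\in X$ such that
$$b_\mu(u(\mu),v):=a_t(u(\mu),v)-s\,(u(\mu),v)=f(v)\qquad\text{for all }v\in X. \tag{2.1}$$

Denote by $\lambda(t)\le\lambda_2(t)$ the first two eigenvalues of $a_t$ relative to $(\cdot,\cdot)$. The *resonance mode* $\varphi_t$ is a first eigenfunction with $(\varphi_t,\varphi_t)=1$. We assume:

* **(A1)** $\lambda(t)<\lambda_2(t)$ for all $t\in T$.
* **(A2)** $f(\varphi_t)\neq0$ for all $t\in T$.

By (A1) and the implicit function theorem, $\lambda$ is real analytic, and so is $t\mapsto\varphi_t\in X$ for a suitable choice of signs. The parameter set is
$$\mathcal P=\{(t,s):\ t\in T,\ s_-(t)\le s\le s_+(t)\},$$
where $s_\pm$ are continuous and $s_-<\lambda<s_+<\lambda_2$. We write $\operatorname{vol}$ for the uniform probability measure on $\mathcal P$. Our lower bounds carry over, with different constants, to any larger bounded parameter set.

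The central quantity is the POD error of the resonance modes,
$$\tau_n=\min_{\dim W\le n}\int_T\operatorname{dist}(\varphi_t,W)^2\,dt, \tag{2.2}$$
where $W$ ranges over subspaces of $X$ and the distance is taken in $X$.

### 2.2. The fast-to-evaluate estimator

Let $\widetilde{\mathcal X},\widetilde{\mathcal Y}\subset X$ be finite-dimensional primal and dual spaces. Let $\widetilde u(\mu)$ be the Galerkin solution of (2.1) in $\widetilde{\mathcal X}$. Its error is $e=u-\widetilde u$ and its residual is $r=f-b_\mu(\widetilde u,\cdot)$. We denote by $\mathcal P'$ the set of $\mu\in\mathcal P$ at which both primal problems are uniquely solvable. It has full measure.

Given linear functionals $Z_1,\dots,Z_K$, the reduced dual solutions $\widetilde Y_i\in\widetilde{\mathcal Y}$ satisfy $b_\mu(v,\widetilde Y_i)=Z_i(v)$ for all $v\in\widetilde{\mathcal Y}$. The estimator is $\widetilde\Delta=(K^{-1}\sum_i r(\widetilde Y_i)^2)^{1/2}$. Following [15, Section 3.3], define $\widetilde e(\mu)\in\widetilde{\mathcal Y}$ by
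$$b_\mu(\widetilde e,v)=r(v)\qquad\text{for all }v\in\widetilde{\mathcal Y}. \tag{2.3}$$
Then $r(\widetilde Y_i)=Z_i(\widetilde e)$, and hence
$$\widetilde\Delta(\mu)=\|\Phi\,\widetilde e(\mu)\|_2,\qquad \Phi v=K^{-1/2}\big(Z_i(v)\big)_{i=1}^K. \tag{2.4}$$

In [15] the $Z_i$ are independent standard Gaussian functionals. For $M$ fixed vectors $v$ and $w>\sqrt{\mathrm e}$, the bounds $w^{-1}\|v\|\le\|\Phi v\|_2\le w\|v\|$ then hold simultaneously with probability at least $1-\delta$, provided that
$$K\ge\max\Big\{3,\ \frac{\log(M/\delta)}{\log(w/\sqrt{\mathrm e})}\Big\}; \tag{2.5}$$
see [15, Section 2.2].

In our lower bounds, $K$ is unrestricted and $\Phi:\widetilde{\mathcal Y}\to\mathbb R^K$ is an arbitrary linear map. The dual space may therefore depend on the samples in any way. The hierarchical estimator is the special case in which $\widetilde{\mathcal X}\subset\widetilde{\mathcal Y}$ and $\Phi$ is a multiple of an isometry.

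For $w\ge1$, the *failure set* $\mathcal B_w$ consists of those $\mu\in\mathcal P'$ at which (2.3) is singular or the inequalities
$$w^{-1}\|e(\mu)\|\le\widetilde\Delta(\mu)\le w\|e(\mu)\|$$
do not both hold.

## 3. The dimension of the dual reduced space

### 3.1. A lower bound for all spaces and samples

**Theorem 3.1.** *Assume (A1) and (A2). There is a constant $c>0$, depending only on the data of Section 2.1, with the following property. For all $n\ge1$, all spaces with $\dim\widetilde{\mathcal X}+\dim\widetilde{\mathcal Y}\le n$, all linear maps $\Phi$ and all $w\ge1$,*
$$\operatorname{vol}(\mathcal B_w)\ \ge\ \frac{c}{w^2n^3}\int_T\operatorname{dist}(\varphi_t,\widetilde{\mathcal X}+\widetilde{\mathcal Y})^2\,dt\ \ge\ \frac{c\,\tau_n}{w^2n^3}.$$
*Moreover, $\inf_\mu\widetilde\Delta(\mu)/\|e(\mu)\|=0$ unless $\widetilde{\mathcal X}+\widetilde{\mathcal Y}$ contains $\varphi_t$ for every $t\in T$.*

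The proof is given in Appendix A.2.

**Remark 3.2 (The factor $\alpha$).** Let $X$ be finite-dimensional and $\Phi$ Gaussian, as in [15]. Almost surely $\Phi\varphi_t\ne0$ for all $t$ in a countable dense subset of $T$. For these $t$, the estimator $\|\Phi e\|_2$ with exact dual solutions has a pole at $s=\lambda(t)$ whenever $\varphi_t\notin\widetilde{\mathcal X}+\widetilde{\mathcal Y}$, whereas $\widetilde\Delta$ has none. Thus, almost surely, $\alpha=\infty$ unless $\widetilde{\mathcal X}+\widetilde{\mathcal Y}$ contains all resonance modes.

### 3.2. A nearly optimal dual space

For the upper bounds we fix the primal space and assume:

* **(A3)** $\varphi_t\notin\widetilde{\mathcal X}$ for all $t\in T$.

Constants in statements that use (A3) may depend on $\widetilde{\mathcal X}$.

**Theorem 3.3.** *Assume (A1)–(A3) and let $\gamma>1$. There are a finite-dimensional space $\mathcal Y_0$ and a constant $L$ with the following property. If $\widetilde{\mathcal Y}\supset\mathcal Y_0$, then (2.3) is uniquely solvable and*
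$$\gamma^{-1}\|e(\mu)\|\le\|\widetilde e(\mu)\|\le\gamma\|e(\mu)\| \tag{3.1}$$
*at every $\mu\in\mathcal P'$ with $|s-\lambda(t)|\ge L\operatorname{dist}(\varphi_t,\widetilde{\mathcal Y})^2$.*

*In particular, let $\widetilde{\mathcal Y}$ be the sum of $\mathcal Y_0$ and a space that attains $\tau_k$. Then (3.1) holds outside a set of measure at most $C\tau_k$, with $C$ independent of $k$.*

The proof is given in Appendix A.3. This dual space does not depend on the samples, so (2.5) applies directly to the vectors $\widetilde e(\mu)$.

### 3.3. Many queries

Let $\mathcal S$ consist of $M$ independent, uniformly distributed points of $\mathcal P$. This is how the online sets are drawn in the experiments of [15]. Fix $\widetilde{\mathcal X}$ and $w>\sqrt{\mathrm e}$, and let $0<\delta\le1/2$.

We define $n_*(M,\delta)$ as the smallest integer $k\ge1$ for which some pair $(\widetilde{\mathcal Y},\Phi)$ with $\dim\widetilde{\mathcal Y}\le k$ satisfies
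$$\mathbb P\{\mathcal S\cap\mathcal B_w=\emptyset\}\ge1-\delta .$$
The pair may be random, but it is independent of $\mathcal S$.

**Corollary 3.4.** *Assume (A1)–(A3). There are constants $c,C,n_0$, independent of $M$ and $\delta$, such that the following hold.*

1. *The number $n=\dim\widetilde{\mathcal X}+n_*(M,\delta)$ satisfies $\tau_n\le Cn^3\delta/M$.*
2. *If $\tau_k\le c\,\delta/M$, then $n_*(M,\delta)\le n_0+k$. This bound is achieved with $K=O(\log(M/\delta))$ Gaussian samples.*
3. *In all cases, $n_*(M,\delta)\le C\log^{P-1}(M/\delta)$.*

The proof is given in Appendix A.4. The exponent $P-1$ is the dimension of the resonance surface.

### 3.4. Supplying the location of the resonance

The growth of $n_*$ has a single cause: the dual space must place its first Ritz value close to $\lambda(t)$. If this number is supplied separately, the growth disappears.

Let $\theta_1\le\theta_2\le\cdots$ be the Ritz values of $a_t$ on a space $\mathcal Y_0$, with $H$-orthonormal Ritz vectors $\psi_j$. Given an approximation $\widehat\lambda(t)$ of $\lambda(t)$, set
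$$\widehat e(\mu)=\frac{r(\psi_1)}{\widehat\lambda(t)-s}\,\psi_1+\sum_{j\ge2}\frac{r(\psi_j)}{\theta_j-s}\,\psi_j .$$
This is the solution of (2.3) in $\mathcal Y_0$ with one pole moved.

**Proposition 3.5.** *Assume (A1)–(A3) and let $\gamma>1$. There are a finite-dimensional space $\mathcal Y_0$ and a constant $L$, both independent of $\widehat\lambda$, such that $\gamma^{-1}\|e\|\le\|\widehat e\|\le\gamma\|e\|$ at every $\mu\in\mathcal P'$ with $|s-\lambda(t)|\ge L|\widehat\lambda(t)-\lambda(t)|$. For $\widehat\lambda=\lambda$ the bounds hold on all of $\mathcal P'$.*

The proof is given in Appendix A.3. Since $\lambda$ is analytic, a polynomial $\widehat\lambda$ with $O(\log^{P-1}(M/\delta))$ coefficients is accurate enough for $M$ random queries. The estimator $\|\Phi\widehat e\|_2$ then needs one evaluation of this polynomial and a reduced problem of fixed size. In the worst case, (2.4) needs a linear system with that order of unknowns.

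## 4. Multi-parametric Helmholtz equations

### 4.1. Benchmark: the anisotropic operator

Let $D\subset\mathbb R^2$ be a bounded, connected Lipschitz domain, and consider
$$-\partial_{x_1x_1}u-t\,\partial_{x_2x_2}u-s\,u=f\ \text{ in }D,\qquad u=0\ \text{ on }\partial D. \tag{4.1}$$
Here $X=H_0^1(D)$, $H=L^2(D)$ and $T=[t_-,t_+]$ with $0<t_-<t_+$. The first eigenvalue is simple and has a positive eigenfunction. Hence (A1) holds, and (A2) holds for every nonzero $f\ge0$ in $L^2(D)$.

On an axis-parallel rectangle the variables separate, and the modes do not depend on $t$. The same is true for the mixed boundary conditions used in [15]. The next theorem shows that, with Dirichlet conditions, no other domain has even a finite-dimensional family of first modes.

**Theorem 4.1.** *For problem (4.1) under (A2), the following are equivalent.*

1. *There are finite-dimensional spaces $\widetilde{\mathcal X},\widetilde{\mathcal Y}$, a linear map $\Phi$ and a number $w$ such that $\operatorname{vol}(\mathcal B_w)=0$.*
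2. *$\tau_n=0$ for some $n$.*
3. *$D$ is a rectangle with sides parallel to the axes.*

*On every other domain, $\inf_\mu\widetilde\Delta(\mu)/\|e(\mu)\|=0$ for all finite-dimensional spaces and all $\Phi$.*

For many domains the last conclusion extends to all resonances. A horizontal or vertical *chord* of $D$ is a connected component of the intersection of $D$ with a horizontal or vertical line. We say that $D$ has *no plateau* if the following holds for at least one of the two directions: for every $\ell>0$, the lines that contain a chord of length $\ell$ form a null set. All triangles and all strictly convex domains have this property.

**Theorem 4.2.** *Let $D$ have no plateau and let $t_0>0$. Let $s_0$ be any eigenvalue of $a_{t_0}$ that has an eigenfunction on which $f$ does not vanish. Then, for all finite-dimensional spaces $\widetilde{\mathcal X},\widetilde{\mathcal Y}$ and all $\Phi$, the effectivity $\widetilde\Delta/\|e\|$ has infimum zero in every neighborhood of $(t_0,s_0)$.*

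Both proofs are given in Appendix A.5.

### 4.2. Dimension of the dual space on polygons

**Theorem 4.3.** *Let $D$ be a Lipschitz polygon that is not an axis-parallel rectangle. Then there are $c,C>0$ such that*
$$\mathrm e^{-Cn}\le\tau_n\le C\mathrm e^{-cn}\qquad\text{for all }n\ge1 .$$
*Under (A2) and (A3), $n_*(M,\delta)$ is therefore bounded above and below by positive multiples of $\log(M/\delta)$.*

The proof is given in Appendix A.6. The theorem applies, for example, to a square rotated by an arbitrarily small nonzero angle.

**Remark 4.4 (Finite element discretizations).** Consider a sequence of conforming finite element spaces that approximate every element of $X$. By (A.1) below, the discrete modes converge to $\varphi_t$ uniformly in $t$. The discrete POD errors therefore converge to $\tau_n$.

The constant in Theorem 3.1 depends only on $\mathcal P$, the continuity, coercivity and embedding constants, $\|f\|_{X'}$, $\min_t|f(\varphi_t)|$, and the gaps between $s_-,\lambda,s_+,\lambda_2$. It is thus bounded away from zero under refinement. For each $n$, the lower bound of Theorem 3.1 with the $\tau_n$ of the continuous problem holds on all sufficiently fine meshes, with a constant independent of $n$ and the mesh.

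### 4.3. More parameters: a graded medium

Finally, consider a medium with a parabolic index profile,
$$-\sum_{p=1}^dt_p\,\partial_{x_px_p}u-(s-|x|^2)\,u=f\quad\text{in }\mathbb R^d. \tag{4.2}$$
Here $H=L^2(\mathbb R^d)$, $X=\{v\in H^1(\mathbb R^d):|x|v\in H\}$ and $T=[t_-,t_+]^d$ with $0<t_-<t_+$. The first eigenvalue $\lambda(t)=\sum_p\sqrt{t_p}$ is simple. Set
$$\ell=\tfrac14\log\frac{t_+}{t_-},\qquad \Lambda=\pi\,\frac{\mathsf K(\operatorname{sech}\ell)}{\mathsf K(\tanh\ell)},$$
where $\mathsf K$ is the complete elliptic integral of the first kind as a function of the modulus.

**Theorem 4.5.** *For problem (4.2), $-\log\tau_n\sim\Lambda\,(d!\,n)^{1/d}$ as $n\to\infty$. Under (A2) and (A3),*
$$n_*(M,\delta)\sim\frac1{(P-1)!}\Big(\frac{\log(M/\delta)}{\Lambda}\Big)^{P-1}\qquad\text{as }M/\delta\to\infty .$$

The proof is given in Appendix A.7. The exponent in Corollary 3.4 is therefore sharp for every $P\ge2$. The leading term depends neither on $w$ nor on the fixed primal space. Accepting a larger effectivity reduces the number of samples in (2.5), but to leading order it does not reduce the dual dimension.

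## 5. Conclusions

Near a simple, excited first resonance, the estimator of [15] can be reliable only to the extent that its reduced spaces approximate the resonance modes. For the anisotropic Dirichlet problem, a fixed dimension suffices exactly on axis-parallel rectangles. In general the dimension grows at most like $\log^{P-1}(M/\delta)$, and this rate is attained. Supplying the first eigenvalue removes the growth. Near the resonance, however, the inf-sup constant is comparable to $|s-\lambda(t)|$, so this amounts to supplying the stability constant.

Our results concern undamped problems and Galerkin projections. The spaces in the upper bounds are built from eigenmodes, and we do not claim that the greedy algorithms of [15] find them. For higher resonances we have proved only the qualitative Theorem 4.2. The sharp dimension there remains open, as does the rate for smooth domains.

## Appendix A. Proofs

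The positive constants $c$ and $C$ may change from line to line. They are uniform in $\mu$, and we often omit $t$ from the notation.

### A.1. Preliminaries

Let $V\ne\{0\}$ be a finite-dimensional subspace of $X$. Let $\theta_1\le\theta_2\le\cdots$ be its Ritz values, with $H$-orthonormal Ritz vectors $\psi_j$ and $(\psi_1,\varphi)\ge0$. By the min-max principle, $g:=\theta_1-\lambda\ge0$ and $\theta_j\ge\lambda_2$ for $j\ge2$. We have
$$\|\psi_1-\varphi\|^2\le Cg,\qquad\text{and}\qquad g\le C\operatorname{dist}(\varphi,V)^2\ \text{ if }\operatorname{dist}(\varphi,V)\le c. \tag{A.1}$$

For the first bound, expansion in eigenfunctions gives
$$g\ge(\lambda_2-\lambda)\big(1-(\psi_1,\varphi)^2\big)\ge\tfrac12(\lambda_2-\lambda)\|\psi_1-\varphi\|_H^2,$$
and $a_t(\psi_1-\varphi,\psi_1-\varphi)=g+\lambda\|\psi_1-\varphi\|_H^2$. For the second, let $v\in V$ be closest to $\varphi$. Then $\|v\|_H\ge1/2$ and $a_t(v,v)-\lambda(v,v)\le a_t(v-\varphi,v-\varphi)$.

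The Galerkin solution in $V$ with right-hand side $F\in X'$ is
$$v=\sum_j\frac{F(\psi_j)}{\theta_j-s}\,\psi_j,\qquad\text{and}\qquad \|v\|\le C\|F\|_{X'}\max_j\frac{\theta_j}{|\theta_j-s|} \tag{A.2}$$
by Bessel's inequality. For $\mu\in\mathcal P$ with $s\neq\lambda$, the exact solution is
$$\frac{F(\varphi)}{\lambda-s}\,\varphi+G(\mu)F . \tag{A.3}$$
Here $G(\mu):X'\to X$ is the solution operator on the $H$-orthogonal complement of $\varphi$. The form $b_\mu$ is uniformly coercive on that complement, so $G$ is bounded and norm-continuous on all of $\mathcal P$.

### A.2. Proof of Theorem 3.1

Fix $t$ such that $\varrho=\operatorname{dist}(\varphi_t,\widetilde{\mathcal X}+\widetilde{\mathcal Y})>0$. By (A.1), all Ritz values of $\widetilde{\mathcal X}$ and $\widetilde{\mathcal Y}$ are at least $\lambda+g_*$, where $g_*=c\varrho^2$. Since $\varrho\le\|\varphi_t\|\le C$, we may choose $c$ so that also $g_*\le\min\{1,\lambda-s_-,s_+-\lambda\}$.

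*The error.* By (A.2), $\|\widetilde u\|\le C/g_*$ for $|s-\lambda|\le g_*/2$. Put $h=c_0g_*/n$ and $I=[\lambda-h,\lambda+h]$, with a small constant $c_0\le1/2$. Then (A.3) and (A2) give
$$\frac{c_1}{|s-\lambda|}\le\|e(t,s)\|\le\frac{C_1}{|s-\lambda|}\qquad\text{for }s\in I\setminus\{\lambda\}. \tag{A.4}$$

*The estimator.* Let $q(s)=\prod_\theta(\theta-s)/(\theta-\lambda)$, where $\theta$ runs over the at most $n$ Ritz values of the two spaces, counted with multiplicity. On $I$ each factor differs from $1$ by at most $1/(2n)$. Hence $1/2\le q\le2$ on $I$.

Apply (A.2) first to $\widetilde u$ and then to $\widetilde e$. This shows that $p(s)=q(s)\,\Phi\widetilde e(t,s)$ is an $\mathbb R^K$-valued polynomial of degree at most $n$. In particular $\widetilde\Delta$ is bounded on $I$. Together with (A.4), this proves the last assertion of the theorem.

*Comparison.* The Remez inequality [4, Section 5.1] states that
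$$\sup_I|p|\le T_n\big(2|I|/|E|-1\big)\sup_E|p|$$
for real polynomials of degree at most $n$ and sets $E\subset I$ of positive measure. Here $T_n$ is the Chebyshev polynomial. If $|I\setminus E|\le|I|/(2n^2)$, the factor is at most
$$\exp\Big(2n\operatorname{artanh}\frac1{\sqrt2\,n}\Big)\le6 .$$
Testing against unit vectors gives the same bound for vector-valued polynomials.

Let $B=\{s\in I:(t,s)\in\mathcal B_w\}$ and $\rho=h/(4n^2)$. Suppose that $|B|\le2\rho$. The set
$$E=I\setminus\big(B\cup(\lambda-\rho,\lambda+\rho)\big)$$
satisfies $|I\setminus E|\le4\rho=|I|/(2n^2)$. On $E$ we have $\widetilde\Delta\le w\|e\|\le C_1w/\rho$. The Remez inequality and the bounds on $q$ give $\widetilde\Delta\le24C_1w/\rho$ on all of $I$. By (A.4), $B$ then contains every $s$ with
$$0<|s-\lambda|<\frac{c_1\rho}{24C_1w^2}.$$
Whether or not $|B|\le2\rho$, we conclude that $|B|\ge c\rho/w^2\ge c\varrho^2/(w^2n^3)$. Integration over $t$ completes the proof. ∎

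### A.3. Proofs of Theorem 3.3 and Proposition 3.5

*A residual bound.* We claim that
$$\|r\|_{X'}\le C|s-\lambda|\,\|e\|\qquad\text{on }\mathcal P'. \tag{A.5}$$
By (A3), (A.1) and the compactness of $T$, the Ritz values of $\widetilde{\mathcal X}$ exceed $\lambda$ by a fixed positive amount. Thus $\widetilde u$ and $r$ are bounded in a strip $|s-\lambda|\le h_0$. If $h_0$ is small, (A.3) gives $\|e\|\ge c/|s-\lambda|$ there, which proves (A.5) in the strip. Outside the strip, (A.5) follows from $\|r\|_{X'}\le C\|e\|$.

*The space $\mathcal Y_0$.* All residuals lie in the finite-dimensional space $\mathcal R\subset X'$ spanned by $f$ and the functionals $a_p(v,\cdot)$ and $(v,\cdot)$ with $v\in\widetilde{\mathcal X}$. The set
$$\{\varphi_t:t\in T\}\cup\{G(\mu)F:\ \mu\in\mathcal P,\ F\in\mathcal R,\ \|F\|_{X'}\le1\}$$
is compact in $X$. Given a small $\eta>0$, let $\mathcal Y_0$ be a finite-dimensional space within distance $\eta$ of each of its elements. The constants below depend neither on $\eta$ nor on $\widetilde{\mathcal Y}\supset\mathcal Y_0$.

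Let $\theta_j,\psi_j,g$ refer to $\widetilde{\mathcal Y}$, so that $g\le C\eta^2$ by (A.1). Let $\Pi$ be the $a_t$-orthogonal projection onto $\widetilde{\mathcal Y}$, and put $y=e-\Pi e$. We have $e=(e,\varphi)\varphi+G(\mu)r$, so (A.1) and (A.5) give
$$\|y\|\le C\big(\sqrt g+\eta|s-\lambda|\big)\|e\|\le C\eta\|e\|. \tag{A.6}$$

*The Galerkin error.* Put $z_j=r(\psi_j)/(\theta_j-s)-(\Pi e,\psi_j)$. From $r(\psi_j)=b_\mu(e,\psi_j)$ and $a_t(y,\psi_j)=0$ we obtain
$$(\theta_j-s)\,z_j=-s\,(y,\psi_j).$$
For $j\ge2$ we have $\theta_j\ge\lambda_2>s_+$. Hence
$$\Big\|\sum_{j\ge2}z_j\psi_j\Big\|\le C\|y\|. \tag{A.7}$$
For $j=1$ we use $(y,\varphi)=a_t(y,\varphi)/\lambda=a_t(y,\varphi-\psi_1)/\lambda$. This gives
$$|(y,\psi_1)|\le|(y,\varphi)|+|(y,\psi_1-\varphi)|\le C\sqrt g\,\|y\| .$$

Let $L_0\ge2$ and suppose that $|s-\lambda|\ge L_0g$. Then $|\theta_1-s|\ge|s-\lambda|/2>0$, so (2.3) is uniquely solvable, and $\widetilde e-e=\sum_jz_j\psi_j-y$. Therefore
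$$\frac{\|\widetilde e-e\|}{\|e\|}\le C\big(\sqrt g+\eta|s-\lambda|\big)\Big(1+\frac{\sqrt g}{|s-\lambda|}\Big)\le C\Big(\eta+\frac1{L_0}\Big).$$
Choose $\eta$ and $L_0$ so that the right-hand side is at most $1-\gamma^{-1}$. Then (3.1) holds. Since $g\le C\operatorname{dist}(\varphi_t,\widetilde{\mathcal Y})^2$, this proves the first assertion of Theorem 3.3. The second follows by integration over $t$.

*The modified estimator.* Take $\widetilde{\mathcal Y}=\mathcal Y_0$. By (A.6) and (A.7),
$$\|\widehat e-e\|\le C\eta\|e\|+C\,\Big|\frac{r(\psi_1)}{\widehat\lambda-s}-(\Pi e,\psi_1)\Big| .$$
By (A.1), (A.5) and (A.6), both $(\Pi e,\psi_1)$ and $r(\psi_1)/(\lambda-s)$ differ by at most $C\eta\|e\|$ from $(e,\varphi)=r(\varphi)/(\lambda-s)$. If $|s-\lambda|\ge L|\widehat\lambda-\lambda|$ with $L\ge2$, then (A.5) also gives
$$|r(\psi_1)|\,\Big|\frac1{\widehat\lambda-s}-\frac1{\lambda-s}\Big|\le\frac CL\|e\| .$$
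Thus $\|\widehat e-e\|\le C(\eta+1/L)\|e\|$, which proves Proposition 3.5. ∎

### A.4. Proof of Corollary 3.4

Condition on $(\widetilde{\mathcal Y},\Phi)$. By Theorem 3.1, the probability that $\mathcal S$ avoids $\mathcal B_w$ is at most $\exp(-cM\tau_n/n^3)$. Since $-\log(1-\delta)\le2\delta$, assertion 1 follows.

For assertion 2, choose $\gamma>1$ with $w/\gamma>\sqrt{\mathrm e}$, and take the space from Theorem 3.3. With probability at least $1-CM\tau_k\ge1-\delta/2$, (3.1) holds on $\mathcal S$. Conditionally on $\mathcal S$, apply (2.5) with $w/\gamma$ and $\delta/2$ to the vectors $\widetilde e(\mu)$, $\mu\in\mathcal S$.

For assertion 3 we use the standard polynomial approximation of analytic eigenpairs; compare [1]. The map $t\mapsto\varphi_t$ extends holomorphically to a product of Bernstein ellipses around $T$. Its Chebyshev series, truncated at degree $j$ in each variable, has $(j+1)^d$ coefficients in $X$ and error at most $C\mathrm e^{-cj}$. Hence
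$$\tau_k\le C\exp(-ck^{1/d}), \tag{A.8}$$
and assertion 2 applies. ∎

### A.5. Proofs of Theorems 4.1 and 4.2

**Lemma A.1.** *Let $0\ne v\in H_0^1(D)$ satisfy*
$$\int_D\partial_{x_1}v\,\partial_{x_1}z=\kappa\int_Dvz\qquad\text{for all }z\in H_0^1(D).$$
*Then $\kappa>0$, and the following holds for every chord on almost every horizontal line. Either $v$ vanishes on the chord, or the length of the chord is an integer multiple of $\pi/\sqrt\kappa$. If $v\ge0$, the length in the second case equals $\pi/\sqrt\kappa$.*

*Proof.* Taking $z=v$ and using Poincaré's inequality in $x_1$ gives $\kappa>0$. Approximate $v$ by functions in $C_c^\infty(D)$. A subsequence converges in $H^1(\mathbb R)$ on almost every horizontal line. On such a line, $v$ is continuous and vanishes at the ends of every chord. Testing with a countable family of product functions shows that $-\partial_{x_1x_1}v=\kappa v$ on the chords of almost every line. The assertions follow by solving this ordinary differential equation. ∎

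**Proof of Theorem 4.1.** Statement 1 implies statement 2 by Theorem 3.1. On an axis-parallel rectangle, $\varphi_t$ is a fixed product of sines, so $\tau_1=0$. Theorem 3.3 with $\widetilde{\mathcal X}=\{0\}$ and an isometry $\Phi$ then shows that statement 3 implies statement 1. It remains to deduce statement 3 from statement 2. The final assertion then follows from Theorem 3.1.

*The chords have constant length.* Suppose that a finite-dimensional space $W$ contains $\varphi_t$ for all $t\in T$. The first eigenvalue is simple for every $t>0$, so $\varphi_t$ is analytic in $t$ on $(0,\infty)$. Applying functionals that annihilate $W$, we see that $V=\operatorname{span}\{\varphi_t:t>0\}$ lies in $W$. By elliptic regularity, every element of $V$ is real analytic in $D$.

Choose $\varphi_t>0$. Since $V$ is finite-dimensional, $\varphi_t$ converges in $V$ along a sequence $t\to0$. The limit $v$ is nonnegative and has $\|v\|_{L^2}=1$. Also $\lambda(t)$ decreases to a limit $\kappa$. Passing to the limit in the eigenvalue equation shows that Lemma A.1 applies to $v$.

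The zero set of the nonzero analytic function $v$ has measure zero. Hence, on almost every horizontal line, all chords have the same length $\ell_1$. Dividing the equation by $t$ and letting $t\to\infty$, we find in the same way that on almost every vertical line all chords have the same length $\ell_2$. Call the lines with these properties *regular*. Since $D$ is open, a longer chord would persist on nearby lines. So no horizontal chord is longer than $\ell_1$, and no vertical chord is longer than $\ell_2$.

*The domain is a rectangle.* Let $a=\inf\{x_1:x\in D\}$. Choose chords $\{a_k\}\times(b_k,b_k+\ell_2)$ on regular vertical lines, with $a_k\downarrow a$ and $b_k\to b$.

Let $y\in(b,b+\ell_2)$ be the height of a regular horizontal line. For large $k$, the point $(a_k,y)$ lies in $D$. The horizontal chord through it starts in $[a,a_k)$ and has length $\ell_1$. It therefore contains $(a_k,a+\ell_1)\times\{y\}$. It follows that
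$$R=(a,a+\ell_1)\times(b,b+\ell_2)\subset\overline D .$$
A Lipschitz domain is the interior of its closure, so $R\subset D$. If $D$ contained a point of $\partial R$, it would contain a horizontal chord longer than $\ell_1$ or a vertical chord longer than $\ell_2$. Thus $R$ is open and closed in $D$, and $D=R$. ∎

**Proof of Theorem 4.2.** We use two forms of Rellich's theorem [12, Theorems II.6.1 and VII.3.9, Remark VII.4.22].

* The eigenvalues of a real symmetric matrix pencil $S_1+tS_2$ can be labeled as analytic functions of $t\in\mathbb R$.
* The forms $a_t$ have a complete $H$-orthonormal system of eigenpairs that are analytic in $t\in(0,\infty)$.

By hypothesis, one of the latter branches $(\sigma(t),\phi_t)$ satisfies $\sigma(t_0)=s_0$ and $f(\phi_t)\ne0$ for $t$ near $t_0$. For such $t$, $\|u(t,s)\|\to\infty$ as $s\to\sigma(t)$. If $\sigma(t)$ is not a Ritz value of $\widetilde{\mathcal X}$ or $\widetilde{\mathcal Y}$, then $\widetilde u$ and $\widetilde\Delta$ stay bounded, and the effectivity tends to zero.

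Suppose that the theorem fails. Then $\sigma(t)$ is a Ritz value for all $t$ near $t_0$. The Ritz values are eigenvalues of symmetric matrix pencils, so they form finitely many analytic branches. By the identity theorem, $\sigma$ agrees on $(0,\infty)$ with one of these branches. In particular $\sigma$ and $\sigma'$ have finite limits as $t\to0$. The Hellmann–Feynman formula gives
$$\|\partial_{x_2}\phi_t\|_{L^2}^2=\sigma'(t),\qquad\|\partial_{x_1}\phi_t\|_{L^2}^2=\sigma(t)-t\sigma'(t).$$
Hence $\phi_t$ is bounded in $H_0^1(D)$ as $t\to0$. A subsequence converges weakly in $H^1_0(D)$ and strongly in $L^2(D)$. Its limit is nonzero and satisfies the hypothesis of Lemma A.1.

So a set of horizontal lines of positive measure carries chords whose lengths lie in a countable set. One of these lengths occurs on a set of lines of positive measure.

The function $\sigma(t)/t$ is an eigenvalue branch of $S_2+t^{-1}S_1$, so it is analytic in $1/t$ at $1/t=0$. The same argument therefore applies to vertical lines as $t\to\infty$. This contradicts the assumption that $D$ has no plateau. ∎

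### A.6. Proof of Theorem 4.3

The upper bound on $\tau_n$ is (A.8). The statement on $n_*$ follows from the two bounds on $\tau_n$ and Corollary 3.4. We prove the lower bound on $\tau_n$.

*Reduction to linear independence.* We will choose an interval $T_0=[t_*,t_*+\omega_0]\subset T$. For $\xi\in[0,1)$ let $t_j=t_*+\omega_0(j+\xi)/(n+1)$, $0\le j\le n$. We show that
$$\Big\|\sum_{j=0}^nz_j\varphi_{t_j}\Big\|_{L^2(D)}\ge\mathrm e^{-Cn}\max_j|z_j|\qquad\text{for all }z\in\mathbb R^{n+1}, \tag{A.9}$$
uniformly in $\xi$. If $\dim W\le n$, the projections of the $\varphi_{t_j}$ onto $W$ are linearly dependent. Then (A.9) implies $\sum_j\operatorname{dist}(\varphi_{t_j},W)^2\ge\mathrm e^{-Cn}$. Integration over $\xi$ gives $\tau_n\ge\mathrm e^{-Cn}$.

We will use the elementary bound
$$\prod_{i\ne j}\frac{|i-j|}{n+1}=\frac{j!\,(n-j)!}{(n+1)^n}\ge(2\mathrm e)^{-n}. \tag{A.10}$$

*The corner expansion.* Place a corner of $D$ at the origin. Let $\Gamma$ be the intersection of the corresponding infinite sector with the unit disc. Put $\beta=t^{-1/2}$. In the coordinates $(x_1,\beta x_2)$, the mode is a Dirichlet eigenfunction of the Laplacian. Let $\omega(t)\in(0,2\pi)$ be the opening of the corner in these coordinates, and set $\nu=\pi/\omega>1/2$. Let $(\rho,\vartheta)$ be the associated polar coordinates, with $\vartheta$ measured from one edge.

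Choose a small $R$, independent of $t$, with $\lambda R^2\le1$. For $\rho\le R$, separation of variables (compare [9]) gives
$$\varphi_t=\sum_{k\ge1}c_k(t)\,\rho^{k\nu}\,m_{k\nu}(\rho)\sin(k\nu\vartheta).$$
Here $m_\kappa(\rho)$ is the multiple of $\rho^{-\kappa}J_\kappa(\sqrt\lambda\rho)$ with $m_\kappa(0)=1$, and $J_\kappa$ is the Bessel function. Its power series shows that $1-\lambda\rho^2/4\le m_\kappa\le1$.

Take Fourier coefficients on the arc $\rho=R$. The trace theorem gives $|c_k|R^{k\nu}\le C$. The mode $\varphi_t(x)$ is positive and jointly continuous for $x$ in the interior, so $c_1(t)\ge c$ on $T$. With $h_t=\rho^\nu\sin(\nu\vartheta)$, it follows that
$$\varphi_t(\varepsilon x)=c_1(t)\,\varepsilon^{\nu(t)}\big(h_t(x)+O(\varepsilon^{1/2})\big)\qquad\text{as }\varepsilon\to0, \tag{A.11}$$
uniformly in $x\in\Gamma$ and $t\in T$.

We claim that, for a suitable corner and a suitable $T_0$,
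$$\Big\|\sum_jz_jh_{t_j}\Big\|_{L^2(\Gamma)}\ge\mathrm e^{-C_0n}\max_j|z_j| . \tag{A.12}$$
Granting this, put $z_j'=z_jc_1(t_j)\varepsilon^{\nu(t_j)}$. By (A.11), the left-hand side of (A.9) is at least
$$\varepsilon\big(\mathrm e^{-C_0n}-C(n+1)\varepsilon^{1/2}\big)\max_j|z_j'| .$$
The choice $\varepsilon=\mathrm e^{-C_1n}$ with $C_1$ large proves (A.9).

*Choice of the corner.* Let $v$ and $v'$ be the directions of the two edges, in counterclockwise order. Then
$$\cot\omega=\frac{v_1v_1'+\beta^2v_2v_2'}{\beta\,(v_1v_2'-v_2v_1')} .$$
This is constant on $T$ only if one edge is horizontal and the other is vertical. If all corners are of that kind and all are convex, then $D$ is an axis-parallel rectangle. So one of the following two cases occurs.

*Case 1: $\nu$ is not constant at some corner.* Choose $T_0$ on which $\nu'\ne0$. The exponents $\nu_j=\nu(t_j)$ then satisfy $|\nu_i-\nu_j|\ge c|i-j|/(n+1)$.

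By the Müntz distance formula [4, Section 4.2], the distance in $L^2((0,1),y\,dy)$ from $y^{\nu_j}$ to the span of the other powers $y^{\nu_i}$ equals
$$(2\nu_j+2)^{-1/2}\prod_{i\ne j}\frac{|\nu_i-\nu_j|}{\nu_i+\nu_j+2}.$$
By (A.10), this is at least $\mathrm e^{-Cn}$. On each ray of a fixed interior subsector, $h_{t_j}(x)$ equals $|x|^{\nu_j}$ times a factor that is at least $c$. Integration over these rays gives (A.12).

*Case 2: some corner has axis-parallel edges and opening $3\pi/2$.* Take $T_0=T$. After reflections in the axes, $h_t=\operatorname{Im}(x_1+\mathrm i\beta x_2)^{2/3}$. In the first quadrant, $h_t=x_1^{2/3}F(\beta x_2/x_1)$, where
$$F(\zeta)=\frac{(1+\mathrm i\zeta)^{2/3}-(1-\mathrm i\zeta)^{2/3}}{2\mathrm i}=\sum_{k\ge0}(-1)^k\binom{2/3}{2k+1}\zeta^{2k+1}\qquad(|\zeta|<1).$$
The coefficients of this series have modulus at least $c(k+1)^{-5/3}$.

Let $\max_j|z_j|=1$, put $\beta_j=t_j^{-1/2}$, and define $\Psi(\zeta)=\sum_jz_jF(\beta_j\zeta)$. Fix $0<\zeta_0\le1$ with $2\zeta_0\le\sqrt{t_-}$. Then $\Psi$ is holomorphic and bounded by $2(n+1)$ in the disc $|\zeta|<2\zeta_0$.

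By (A.10), the Lagrange polynomials for the nodes $\beta_j^2$ have coefficients of modulus at most $\mathrm e^{Cn}$. Hence $|\sum_jz_j\beta_j^{2k+1}|\ge\mathrm e^{-Cn}$ for some $k\le n$. Cauchy's estimate then gives $\max_{|\zeta|\le\zeta_0}|\Psi|\ge\mathrm e^{-Cn}$.

The two-constants theorem, applied in the larger disc slit along $[0,\zeta_0]$, yields an absolute constant $\chi\in(0,1)$ with
$$\max_{|\zeta|\le\zeta_0}|\Psi|\le(2n+2)^{1-\chi}\max_{[0,\zeta_0]}|\Psi|^\chi .$$
So $\max_{[0,\zeta_0]}|\Psi|\ge\mathrm e^{-Cn}$. Since $|\Psi'|\le Cn$ on that segment, also $\|\Psi\|_{L^2(0,\zeta_0)}\ge\mathrm e^{-Cn}$. Integration over the triangle $\{0<x_1<1/2,\ 0<x_2<\zeta_0x_1\}\subset\Gamma$ gives (A.12). ∎

### A.7. Proof of Theorem 4.5

We use the following theorem of Widom [16]. Let $k$ have a Fourier transform $\widehat k$ that is even, positive and decreasing on $(0,\infty)$, with $\log\widehat k(\xi)\sim-b\xi$ as $\xi\to\infty$ for some $b>0$. Then the eigenvalues $\kappa_0\ge\kappa_1\ge\cdots$ of the kernel $k(y-y')$ on $L^2(-1,1)$ satisfy
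$$\log\kappa_j\sim-j\pi\,\frac{\mathsf K(\operatorname{sech}(\pi/b))}{\mathsf K(\tanh(\pi/b))}.$$

*The POD error in $H$.* The modes of (4.2) are
$$\varphi_t(x)=\prod_{p=1}^d(\pi\sqrt{t_p})^{-1/4}\exp\Big(-\frac{x_p^2}{2\sqrt{t_p}}\Big).$$
Define $\tau_n^H$ as in (2.2), with distances in $H$. It is the sum of all but the $n$ largest eigenvalues of the kernel $(\varphi_t,\varphi_{t'})$ on $L^2(T)$.

For $d=1$, substitute $t=\sqrt{t_-t_+}\,\mathrm e^{2\ell y}$ with $y\in[-1,1]$. Replacing $dt$ by $dy$ changes the eigenvalues by bounded factors. The kernel becomes $\operatorname{sech}^{1/2}(\ell(y-y')/2)$. Its Fourier transform is a positive multiple of the squared modulus of Euler's gamma function at $\frac14+\mathrm i\xi/\ell$. It is decreasing on $(0,\infty)$ by the product formula, and Stirling's formula gives $b=\pi/\ell$. Hence $-\log\kappa_j\sim\Lambda j$.

For general $d$, the eigenvalues are the products $\kappa_{j_1}\cdots\kappa_{j_d}$. Counting lattice points in a simplex, the number of products above $\mathrm e^{-R}$ is asymptotic to $R^d/(d!\,\Lambda^d)$. The logarithm of the $n$th eigenvalue is therefore asymptotic to $-\Lambda(d!\,n)^{1/d}$. Summing the tail gives the same asymptotics for $\log\tau_n^H$.

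*The POD error in $X$.* Clearly $\tau_n\ge c\,\tau_n^H$. For the converse, let $\Pi_R$ be the projection onto the Hermite functions of total degree at most $R$, where $R\ge1$. Then $\|\Pi_Rv\|\le C\sqrt R\,\|v\|_H$. The Hermite coefficients of the Gaussians $\varphi_t$ decay geometrically, uniformly on $T$, so $\|\varphi_t-\Pi_R\varphi_t\|\le C\mathrm e^{-cR}$.

Apply $\Pi_R$ with $R=n^2$ to a space that attains $\tau_n^H$. This gives
$$\tau_n\le Cn^2\tau_n^H+C\mathrm e^{-cn^2},$$
and hence $-\log\tau_n\sim\Lambda(d!\,n)^{1/d}$.

*The dual dimension.* All $\tau_n$ are positive, so assertion 1 of Corollary 3.4 forces $n_*\to\infty$ as $M/\delta\to\infty$. The same assertion then gives
$$\log(M/\delta)\le(1+o(1))\,\Lambda\,(d!\,n_*)^{1/d}.$$
Assertion 2 gives the matching upper bound for $n_*$. Since $d=P-1$, the proof is complete. ∎
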